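# How Much Correlation Does Variational Inference on the Output of a Linear Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference on the final-layer output (VIFO) is cheap because it regularizes one output at a time. Its known equivalence to standard inference in linear models, however, uses a prior that couples all training outputs. This paper quantifies the cost of weaker coupling in $d$-dimensional Bayesian linear regression. We allow any continuously differentiable regularizer that is a sum of terms involving at most $k$ outputs each. It may depend on the inputs but not on the labels, which include the noise levels. Suppose the data raise the precision by a factor of at most $\kappa$. For $d\ge 3k+1$, we compute the best achievable distortion of the predictive variances exactly, in the worst case over inputs, labels and stationary points. It equals $\sqrt\kappa$ for $k=1$ and lies between $\sqrt\kappa/k$ and $1+\sqrt\kappa/k$ in general. In every fixed dimension, and up to logarithmic factors, it grows as $\kappa^{1/2}$ for $k\le d-2$ and as $\kappa^{1/3}$ for $k=d-1$.

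## 1 Introduction

Predictions depend on the weights of a model only through its outputs. This has motivated variational methods that regularize output distributions directly. VIFO (Wei and Khardon, 2024) sums a penalty over single inputs, and functional variational inference (Sun et al., 2019) averages a penalty over small sets of inputs. Both aim to produce the uncertainty of a Bayesian posterior without a divergence in weight space.

Wei and Khardon support this aim with a theorem for linear models (their Theorem 3.1). If the prior and the variational distribution correlate all $N$ training outputs, VIFO is equivalent to optimizing the usual evidence lower bound (ELBO). Their algorithm drops the correlations, and improves its pointwise penalty through collapsed priors and auxiliary inputs. This leaves open whether a sufficiently good penalty could preserve the theorem, even approximately, with little or no correlation.

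We answer this question for additive penalties in linear regression. Call a regularizer of *order $k$* if it is a sum of arbitrary functions of $k$-point output marginals. It may use the inputs, but not the measurements or their noise levels. Its *distortion* is the multiplicative spread of the ratio of learned to true predictive variance, over all labels and all stationary points of the objective. Let $\kappa$ bound the ratio of posterior to prior precision.

First, we find the optimal distortion on worst-case inputs exactly when $d\ge3k+1$. It is $\sqrt\kappa$ for pointwise regularizers, and constant distortion requires order $\Omega(\sqrt\kappa)$. Second, the matching construction works in every dimension. It has exact means and distortion $1+\delta$ at order $O(\sqrt\kappa\log(1/\delta))$, with no further dependence on $N$ or $d$. Third, we find the exponent of $\kappa$ for all $d$ and $k$. It takes only the values $1/2$, $1/3$ and $0$, and it is $0$ only when $k\ge d$.

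## 2 VIFO of Order $k$

Let $\theta\sim\mathcal N(0,I_d)$ and $z=\theta^\top x$. A label $y=(r,\tau)$ consists of a precision $\tau>0$, independent of $\theta$, and a measurement $r\sim\mathcal N(z,1/\tau)$. For inputs $X=(x_1,\dots,x_N)$ the posterior is $\mathcal N(A^{-1}\beta,A^{-1})$, where

$$A=I+\sum_i\tau_ix_ix_i^\top,\qquad \beta=\sum_i\tau_ir_ix_i .$$

Fix $\kappa>1$, and call the labels *admissible* if $A\preceq\kappa I$.

We use the variational family from the theorem of Wei and Khardon. The outputs at the columns of a matrix $B$ have distribution $\mathcal N(B^\top w,B^\top VB)$, with $w\in\mathbb R^d$ and $V\succ0$. This family contains the posterior. Up to a constant, the expected negative log-likelihood plus a regularizer $R$ is

$$\tfrac12\operatorname{tr}((A-I)V)+\tfrac12w^\top(A-I)w-\beta^\top w+R(w,V).\tag{1}$$

**Definition 2.1.** A function of $V\succ0$ has *order $k$* if it is a locally uniform limit of finite sums $\sum_j\rho_j(B_j^\top VB_j)$, where each $\rho_j$ is continuous and each $B_j$ has at most $k$ columns, which are linearly independent. A *regularizer of order $k$* is a $C^1$ function $R(w,V)$ such that $R(w,\cdot)$ has order $k$ for every $w$.

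The terms need not be convex, positive or divergences, and their number is unrestricted. VIFO-naive, VIFO-mean, VIFO-mv and VIFO-eb have order 1, with or without auxiliary inputs. An average of KL divergences over measurement sets of size $k$ has order $k$. The weight-space KL divergence has order $d$.

**Definition 2.2.** The *distortion* of $R$ on $X$ is the infimum of $b/a$ over constants $0<a\le b$ with the following property. For all admissible labels, (1) has a stationary point, and every stationary point satisfies

$$aA^{-1}\preceq V\preceq bA^{-1}.\tag{2}$$

It is infinite if no such constants exist. We write

$$D^*(d,k,\kappa)=\sup_X\ \inf_{R\text{ of order }k}\ (\text{distortion of }R\text{ on }X).$$

Equation (2) compares the learned and true variances of $z$ at every test input. A common rescaling of all variances is free. Ignoring the data and returning $V=I$ gives $b/a=\kappa$.

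*Remark 2.3.* The regularizer is chosen after $X$ and before the labels, as a data-specific prior is. Some such restriction is needed, since a regularizer that knows $A$ can hard-code the posterior variances. If all $\tau_i=1$, the inputs determine $A$. In that case our theorems hold, with the same proofs, when $R$, $a$ and $b$ are fixed before the inputs are seen.

*Remark 2.4.* Additivity also matters. For $u$ uniform on the sphere, the normalization of the angular central Gaussian (Tyler, 1987) gives $-\frac12\log\det V=\log\mathbb E(u^\top Vu)^{-d/2}$. A nonlinear function of a pointwise average can therefore be exact. Our lower bounds do not cover such regularizers, including the variants in Appendix C of Wei and Khardon that learn one prior variance for all the data.

## 3 Expressiveness of VIFO of Order $k$

We start with the exact tradeoff between order and distortion. Proofs for this section are in Appendix A.1.

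**Theorem 3.1.** *For $k\ge1$ and $\kappa>1$, let $D_k(\kappa)$ be the unique solution in $(1,\kappa)$ of*

$$D=\coth^2\!\Big(k\operatorname{artanh}\sqrt{D/\kappa}\Big).$$

*Then $D^*(d,k,\kappa)\le D_k(\kappa)$ for all $d$, with equality when $d\ge3k+1$. Moreover,*

$$D_1(\kappa)=\sqrt\kappa,\qquad \frac{\sqrt\kappa}{k}\le D_k(\kappa)\le1+\frac{\sqrt\kappa}{k}.$$

*The upper bound is approached by regularizers that do not depend on $X$ and give the exact posterior mean.*

Solving for $k$ shows that, for $1<D<\kappa$, we have $D_k(\kappa)\le D$ exactly when

$$k\ge\frac{\operatorname{artanh}(D^{-1/2})}{\operatorname{artanh}\sqrt{D/\kappa}}.$$

For example, let $\kappa=10^4$ and $d\ge187$. The optimal pointwise distortion is 100, and the smallest order that achieves distortion 2 is 63.

For $d\ge4$, no choice of pointwise priors, coefficients or auxiliary inputs brings the worst-case distortion of VIFO below $\sqrt\kappa$. Ensembles do not help VIFO-naive or VIFO-mean in this model. On our hard inputs the matrices $x_ix_i^\top$ span all symmetric matrices, so these two objectives are strictly convex and all converged members coincide.

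For a nonconvex regularizer, the inaccurate stationary point need not be a minimizer. For a convex one, the stationary points are the global minimizers. The next result shows that, when $d\geq 3k+1$, requiring convexity changes the answer by at most a constant factor.

**Theorem 3.2.** *For all $d,k\ge1$ and $\kappa>1$, there is a convex regularizer of order $k$ with distortion at most $10(1+\sqrt\kappa/k)$ on every $X$.*

The lower bound rests on two lemmas. The first turns a good regularizer into an approximation of the gradient of $\log\det V$.

**Lemma 3.3.** *Let $1<D<\sqrt\kappa$ and $D/\kappa<\epsilon<1$. There are inputs $X$ with the following property. If some regularizer of order $k$ has distortion less than $D$ on $X$, then some $C^1$ function $F$ of order $k$ satisfies*

$$V^{-1}\preceq\nabla F(V)\preceq DV^{-1}\quad\text{whenever }\epsilon I\preceq V\preceq I.$$

Average $F$ over Haar orthogonal matrices $O$, and put $f(v)=\mathbb E\,F(O\operatorname{diag}(v)O^\top)$. The inequality in the lemma gives

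$$1\le v_i\,\partial_if(v)\le D\qquad\text{on }[\epsilon,1]^d.\tag{3}$$

The second lemma lets us check identities for $f$ on an explicit family.

**Lemma 3.4.** *Let $k\le d$, let $F$ be any $C^1$ function of order $k$, and define $f$ as above. Let $\mathcal L$ be a continuous linear functional on $C^1([\epsilon,1]^d)$, where $0<\epsilon<1$. Suppose $\mathcal L$ vanishes on*

$$\Phi_Q(v)=\prod_{i=1}^dQ(v_i)^{-1/2}$$

*for every polynomial $Q$ of degree at most $k$ sufficiently close to the constant 1. Then $\mathcal Lf=0$.*

Differentiating $Q^{-1/2}$ produces $Q^{-3/2}$, so one differentiated eigenvalue contributes the same power of $Q$ as three ordinary ones. We therefore take $k+1$ values, repeat all but one of them three times, and differentiate in the remaining one. On these spectra the derivative of $f$ agrees with a polynomial of degree at most $k-1$. This reduces the lower bound to Chebyshev's extremal problem, and it explains the dimension $3k+1$.

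## 4 Orders Close to the Dimension

Theorem 3.1 leaves open whether an order slightly below $d$ gives distortion bounded uniformly in $\kappa$. It does not.

**Theorem 4.1.** *Let $d\ge2$ and $\kappa\ge16$. There are constants $c,C>0$, depending only on $d$, such that:*

1. *If $1\le k\le d-2$, then $c\sqrt{\kappa/\log\kappa}\le D^*(d,k,\kappa)\le\sqrt\kappa$.*
2. *If $k=d-1$, then $c\kappa^{1/3}\le D^*(d,k,\kappa)\le C\kappa^{1/3}\log^{4/3}\kappa$.*
3. *If $k\ge d$, then $D^*(d,k,\kappa)=1$.*

The proof is in Appendix A.2. Part 3 is the known exactness of the ELBO. Parts 1 and 2 show that it has no analogue at any lower order, even up to a factor depending on $d$. In a fixed dimension, coupling $d-2$ outputs gives the same exponent as coupling none.

## 5 Related Work

The closest results concern particular objectives. Besides the equivalence theorem of Wei and Khardon (2024), Sun et al. (2019) prove consistency for Gaussian processes when every measurement set contains all training inputs and at least two further points. Burt et al. (2021) propose Bayesian linear regression as a benchmark for function-space methods. They note that $d$ independent feature vectors identify the function-space and weight-space divergences. They also analyze the mean for a fixed measurement set and observe overfitting with sampled sets. We know of no earlier bound over all regularizers of a given order.

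Bengs et al. (2022) show that loss minimization can fail to produce faithful epistemic uncertainty in Dirichlet-type models. Their setting differs from ours, where a shared covariance links the outputs and the error decreases with the order.

Several of our tools are classical. The polynomial in the upper bound is the Chebyshev residual polynomial from the analysis of conjugate gradients, and Han et al. (2015) use Chebyshev expansions to compute log-determinants. Chewi et al. (2023) use rotation-invariant matrices and polynomial approximation to prove lower bounds for sampling. Their algorithms make a limited number of queries, whereas our regularizers may have any number of terms. The generating function in Lemma 3.4 is standard in multivariate analysis (Muirhead, 1982). The determinantal equation in Appendix A.2 is related to the equation of John (1938) for line integrals and to the operators of Sekiguchi (1977). We derive the forms we need.

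## 6 Conclusion

In linear regression, the correlations in the equivalence between VIFO and the ELBO cannot be removed by redesigning an additive regularizer. When $d\ge3k+1$, the best regularizer of order $k$ does no better than a Chebyshev polynomial combined with pointwise bounds on the variances. Our lower bounds are worst-case, and we do not control the number of inputs they use. The exact distortion for $k<d\le3k$ remains open.

## References

- V. Bengs, E. Hüllermeier and W. Waegeman. Pitfalls of epistemic uncertainty quantification through loss minimisation. *NeurIPS*, 2022.
- D. R. Burt, S. W. Ober, A. Garriga-Alonso and M. van der Wilk. Understanding variational inference in function-space. *AABI*, 2021.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- I. Han, D. Malioutov and J. Shin. Large-scale log-determinant computation through stochastic Chebyshev expansions. *ICML*, 2015.
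- F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 1938.
- R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- J. Sekiguchi. Zonal spherical functions on some symmetric spaces. *Publ. RIMS*, 1977.
- S. Sun, G. Zhang, J. Shi and R. Grosse. Functional variational Bayesian neural networks. *ICLR*, 2019.
- D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika*, 1987.
- Y. Wei and R. Khardon. Variational inference on the final-layer output of neural networks. *TMLR*, 2024. arXiv:2302.02420.

## A Proofs

Matrix gradients are taken with respect to $\langle U,V\rangle=\operatorname{tr}(UV)$ on symmetric matrices.

### A.1 Proofs in Section 3

**Proof of Lemma 3.3.** Choose $\ell>1$ with $\ell D^2<\kappa$ and $\ell D\le\epsilon\kappa$.

We first construct $X$. Cover the compact set $\{H:(\ell-1)I\preceq H\preceq(\kappa-1)I\}$ by the interiors of finitely many simplices with positive definite vertices. Write each vertex as a sum of matrices $xx^\top$, and let $X$ collect these vectors. Every $H$ in the set is interior to the cone generated by the $x_ix_i^\top$, so it is a combination of them with strictly positive coefficients. The $x_i$ also span $\mathbb R^d$. Hence admissible labels realize every pair $(A,\beta)$ with $\ell I\preceq A\preceq\kappa I$.

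Suppose $R$ has distortion less than $D$ on $X$. Enlarging $b$ if needed, we may assume (2) with $b/a=D$. Let $(w_0,V_0)$ be stationary for $A=\sqrt{\ell\kappa}\,I$ and $\beta=0$. Define

$$F_0(V)=\operatorname{tr}V-2R(w_0,V),\qquad \Omega=\{V:(b/\kappa)I\prec V\prec(a/\ell)I\}.$$

Stationarity in $V$ at $(w_0,V)$ means $\nabla F_0(V)=A$. By (2) and $\ell D^2<\kappa$, we have $V_0\in\Omega$. Thus

$$\Omega'=\{V\in\Omega:\ell I\preceq\nabla F_0(V)\preceq\kappa I\}$$

is nonempty and closed in $\Omega$.

For $V\in\Omega'$, choose labels with $A=\nabla F_0(V)$ and $\beta=(A-I)w_0+\nabla_wR(w_0,V)$. Then $(w_0,V)$ is stationary, and (2) gives

$$aV^{-1}\preceq\nabla F_0(V)\preceq bV^{-1}.\tag{4}$$

Since $V\in\Omega$, this implies $\ell I\prec\nabla F_0(V)\prec\kappa I$. So $\Omega'$ is also open. As $\Omega$ is connected, (4) holds on $\Omega$, and by continuity on its closure. Take $F(V)=F_0(aV/\ell)/a$. ∎

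**Proof of Lemma 3.4.** By enlarging the column span of each $B_j$ and changing basis, we may assume that it has exactly $k$ orthonormal columns. By the Weierstrass theorem, $F$ is a uniform limit of sums of polynomials $\rho(B^\top VB)$ on a neighborhood of $\{\epsilon I\preceq V\preceq I\}$. Convolution in $V$ with a smooth kernel of small support preserves this form and turns uniform convergence into $C^1$ convergence. Shrinking the kernel recovers $F$ in $C^1$. It therefore suffices to treat

$$f(v)=\mathbb E\,\rho(U^\top\operatorname{diag}(v)U),$$

where $\rho$ is a polynomial and $U$ is a uniform $d\times k$ matrix with orthonormal columns.

A standard Gaussian $d\times k$ matrix factors as $G=US$, where $S=(G^\top G)^{1/2}\succ0$ is independent of $U$. The map $M\mapsto SMS$ is self-adjoint and positive definite on symmetric $k\times k$ matrices. So are its symmetric tensor powers and their expectations. Hence the map sending $\tilde\rho$ to $M\mapsto\mathbb E\tilde\rho(SMS)$ is invertible on the homogeneous polynomials of each degree. It follows that $f(v)=\mathbb E\tilde\rho(G^\top\operatorname{diag}(v)G)$ for some polynomial $\tilde\rho$.

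This expectation is a linear combination of derivatives at $Z=0$ of

$$\mathbb E\exp\!\Big(\tfrac12\operatorname{tr}\big(ZG^\top\operatorname{diag}(v)G\big)\Big)=\prod_i\det(I_k-v_iZ)^{-1/2},$$

where $Z$ is symmetric. The right side is $\Phi_Q$ with $Q(t)=\det(I_k-tZ)$, and it is jointly analytic for small $Z$. Since $\mathcal L$ annihilates it, $\mathcal L$ annihilates its derivatives in $Z$. ∎

**Chebyshev polynomials.** For $n\geq1$ and $0<\epsilon<1$, let $T_n$ be the Chebyshev polynomial and put

$$\Gamma=\Gamma_n(\epsilon)=\coth^2(n\operatorname{artanh}\sqrt\epsilon),\qquad \widetilde T(v)=T_n\!\Big(\frac{1+\epsilon-2v}{1-\epsilon}\Big).$$

The identity $T_n(\cosh s)=\cosh ns$ gives $\widetilde T(0)=(\Gamma+1)/(\Gamma-1)$. Therefore

$$g_{n,\epsilon}=\frac{\Gamma+1}2-\frac{\Gamma-1}2\,\widetilde T$$

vanishes at 0 and takes values in $[1,\Gamma]$ on $[\epsilon,1]$. The inequalities $\tanh ns\le n\tanh s$, $\coth^2s\le1+s^{-2}$ and $\operatorname{artanh}s\ge s$ give

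$$\frac1{n^2\epsilon}\le\Gamma_n(\epsilon)\le1+\frac1{n^2\epsilon}.\tag{5}$$

The next lemma turns a polynomial into a regularizer.

**Lemma A.1.** *Let $1<D<\kappa$. Let $p$ have degree at most $k-1$ and satisfy $1\le vp(v)\le D$ on $[D/\kappa,1]$. For every $\delta\in(0,1)$ there is a regularizer of order $k$ that, on every $X$, has distortion at most $(D+\delta)/(1-\delta)$ and gives the exact mean. It is convex if $p$ is nonincreasing on $\mathbb R$.*

*Proof.* Let $P'=p$, let $u$ be uniform on the unit sphere, and for $\lambda\ge1$ set

$$\Psi(V)=\mathbb E\operatorname{dist}\big(u^\top Vu,[D/\kappa,1]\big)^{k+1},$$

$$R(w,V)=\tfrac12\big(\|w\|^2+\operatorname{tr}V-\operatorname{tr}P(V)+\lambda\Psi(V)\big).$$

Each monomial $V_{i_1i_2}\cdots V_{i_ji_1}$ of $\operatorname{tr}V^j$ involves at most $j$ coordinates, and $\Psi$ has order 1. So $R$ has order $k$. The function $\Psi$ is convex and $C^1$, and it vanishes exactly on $\mathcal B=\{(D/\kappa)I\preceq V\preceq I\}$. If $p$ is nonincreasing, then $\operatorname{tr}P(V)$ is concave and $R$ is convex.

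For now let $V$ range over all symmetric matrices. Since $(\mathbb E|u^\top Vu|^{k+1})^{1/(k+1)}$ is a norm, $\Psi(V)\ge c\|V\|^{k+1}-C$. Hence (1) has a minimizer. The stationarity equations are

$$w=A^{-1}\beta,\qquad A-p(V)+\lambda\nabla\Psi(V)=0.$$

By sign symmetry of $u$, the matrix $\nabla\Psi(V)$ is diagonal in an eigenbasis of $V$. So $A$ and $V$ commute at a stationary point. Convexity of $\Psi$ gives

$$\langle A-p(V),U-V\rangle\ge\lambda\Psi(V)\qquad\text{for all }U\in\mathcal B.$$

The left side is $O(1+\|V\|^k)$. Thus the stationary $V$ are bounded and satisfy $\Psi(V)=O(1/\lambda)$, uniformly over $I\preceq A\preceq\kappa I$.

Let $(A,V)$ be any limit of such pairs as $\lambda\to\infty$. Then $V\in\mathcal B$, the two matrices commute, and $\langle A-p(V),U-V\rangle\ge0$ for all $U\in\mathcal B$. Let $\alpha_i$ and $v_i$ be their eigenvalues in a common eigenbasis. Choose $U$ by changing only $v_i$.

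- If $v_i<1$, then $\alpha_i\ge p(v_i)$, so $\alpha_iv_i\ge1$. If $v_i=1$, the same bound follows from $\alpha_i\ge1$.
- If $v_i>D/\kappa$, then $\alpha_i\le p(v_i)$, so $\alpha_iv_i\le D$. If $v_i=D/\kappa$, the same bound follows from $\alpha_i\le\kappa$.

Thus $A^{-1}\preceq V\preceq DA^{-1}$. By compactness, for large $\lambda$ all stationary points satisfy $(1-\delta)A^{-1}\preceq V\preceq(D+\delta)A^{-1}$. In particular the minimizer is positive definite, so a stationary point exists in the original domain. ∎

**Proof of Theorem 3.1.** The defining equation is $D=\Gamma_k(D/\kappa)$. Its right side decreases in $D$ and in $k$, exceeds 1, and tends to 1 as $D\to\kappa$. So there is a unique root, and $D_k\le D_1=\sqrt\kappa$. By (5),

$$D_k(D_k-1)\le\kappa/k^2\le D_k^2,$$

which gives the stated estimates. For the upper bound, apply Lemma A.1 with $D=D_k$ and $p(v)=g_{k,D/\kappa}(v)/v$.

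For the lower bound, let $d\ge3k+1$ and $1<D<D_k$. Choose $\epsilon\in(D/\kappa,1)$ with $D<\Gamma_k(\epsilon)$. Suppose a regularizer of order $k$ has distortion less than $D$ on the inputs of Lemma 3.3, and let $f$ be as in (3).

Take $\widetilde T$ of degree $k$, and let $\epsilon=t_0<\dots<t_k=1$ be the points with $\widetilde T(t_j)=(-1)^j$. Let $v^{(j)}\in[\epsilon,1]^d$ have first coordinate $t_j$, followed by three copies of each $t_l$ with $l\ne j$, followed by $d-3k-1$ ones. Then

$$\partial_1\Phi_Q(v^{(j)})=-\tfrac12Q'(t_j)\cdot Q(1)^{-(d-3k-1)/2}\prod_{l=0}^kQ(t_l)^{-3/2}.$$

Only the factor $Q'(t_j)$ depends on $j$, and $Q'$ has degree at most $k-1$. The $k$-th divided difference of these values therefore vanishes. By Lemma 3.4,

$$\sum_{j=0}^k\frac{\partial_1f(v^{(j)})}{\prod_{l\ne j}(t_j-t_l)}=0.$$

So some polynomial $p$ of degree at most $k-1$ has $p(t_j)=\partial_1f(v^{(j)})$ for all $j$. By (3), the polynomial

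$$s(t)=\frac{D+1-2tp(t)}{D-1},$$

which has degree at most $k$, satisfies $|s(t_j)|\le1$.

Let $l_j$ be the Lagrange basis polynomials for the nodes $t_j$. Since $l_j(0)$ has sign $(-1)^j$,

$$\frac{D+1}{D-1}=s(0)\le\sum_j(-1)^jl_j(0)=\widetilde T(0)=\frac{\Gamma_k(\epsilon)+1}{\Gamma_k(\epsilon)-1}.$$

This says $D\ge\Gamma_k(\epsilon)$, a contradiction. ∎

**Proof of Theorem 3.2.** For $k=1$, apply Lemma A.1 with $D=\sqrt\kappa$ and the constant $p=\sqrt\kappa$.

For $k\ge2$, put $n=\lfloor k/2\rfloor$ and $D=9+3\sqrt\kappa/n\le9(1+\sqrt\kappa/k)$. If $D\ge\kappa$, the construction for $k=1$ suffices. Otherwise put $\epsilon=1/(1+n^2)$ and define

$$s(v)=\frac{g_{n,\epsilon}\big(\epsilon(1+n^2v)\big)}{v+n^{-2}},\qquad p_0(v)=\frac1{1+n^{-2}}+\int_v^1s(t)^2\,dt.$$

The function $s$ is a polynomial of degree $n-1$, so $p_0$ is nonincreasing and has degree at most $k-1$. By (5), $1\le(v+n^{-2})s(v)\le3$ on $[0,1]$. Integrating gives $1\le(v+n^{-2})p_0(v)\le9$ there.

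Let $p=(1+\kappa/(Dn^2))\,p_0$. On $[D/\kappa,1]$ we obtain

$$1\le vp(v)\le9+\frac{9\kappa}{Dn^2}\le D.$$

Apply Lemma A.1 with small $\delta$. ∎

### A.2 Proofs in Section 4

The lower bounds need two further lemmas. For a polynomial $p$ in one variable, let $\mathsf L_ip$ denote the operator $p'(v_i)+2p(v_i)\partial_i$. Operators with different $i$ commute, so $\det[\mathsf L_ip_j]$ is a well-defined differential operator. Write $\mathcal C_t=\{t<v_1<\dots<v_n<1\}$.

**Lemma A.2.** *Let $\phi$ be smooth on $[t,1]$ and vanish at both ends, and put $Kp=p'\phi+2p\phi'$. For polynomials $p_1,\dots,p_n$ and a smooth function $g$ on $[t,1]^n$,*

$$\int_{\mathcal C_t}\prod_i\phi(v_i)\,\det[\mathsf L_ip_j]\,g=(-1)^n\int_{\mathcal C_t}g\,\det[Kp_j(v_i)].$$

*Proof.* With $\mathbf p=(p_1,\dots,p_n)$, row $i$ on the left is $\phi(\mathbf p'+2\mathbf p\,\partial_i)$. Integrate by parts in $v_1,\dots,v_n$, in that order. Step $i$ changes row $i$ into $-(\phi\mathbf p'+2\phi'\mathbf p)$.

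The boundary terms at $t$ and 1 vanish. The wall $v_i=v_{i+1}$ receives one term from step $i$ and one from step $i+1$. These terms agree outside rows $i$ and $i+1$. Including the sign of the endpoint, those two rows are respectively

$$\big(2\phi\mathbf p,\ \phi\mathbf p'+2\phi\mathbf p\,\partial_{i+1}\big)\qquad\text{and}\qquad\big(\phi\mathbf p'+2\phi'\mathbf p,\ 2\phi\mathbf p\big).$$

Since the determinant is alternating, they contribute $2\phi^2\,\mathbf p\wedge\mathbf p'$ and $2\phi^2\,\mathbf p'\wedge\mathbf p$, which cancel. ∎

**Lemma A.3.** *Let $q_j(v)=(1-v)^j$. As $h$ ranges over polynomials with $h(1)=0$, the determinants*

$$P_h=\det\big[(q_j'h+2q_jh')(v_i)\big]_{1\le i\le n,\ 0\le j<n}$$

*span the antisymmetric polynomials in $v_1,\dots,v_n$.*

*Proof.* Put $y=1-v$ and $h=\sum_{m\ge0}c_my^{m+1}$. The entries are $-\sum_mc_m(j+2m+2)y_i^{j+m}$. The span contains every coefficient of $P_h$ as a polynomial in the $c_m$. For $m_0\le\dots\le m_{n-1}$, the coefficient of $c_{m_0}\cdots c_{m_{n-1}}$ is, up to sign,

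$$\sum_{m'}\ \prod_j(j+2m_j'+2)\cdot\det\big[y_i^{\,j+m_j'}\big],$$

where $m'$ runs over the distinct rearrangements of $(m_0,\dots,m_{n-1})$. The sorted arrangement uniquely maximizes $\sum_j(j+m'_j)^2$. By induction on this sum, the span contains every $\det[y_i^{j+m_j}]$. These determinants form a basis of the antisymmetric polynomials. ∎

**Proof of Theorem 4.1, lower bounds.** Since $D^*$ is nonincreasing in $k$, we may assume $k\in\{d-2,d-1\}$. If $D^*\ge\sqrt\kappa$ there is nothing to prove. Otherwise fix $D^*<D<\sqrt\kappa$, and put $\epsilon=2D/\kappa\le1/2$ and $\Lambda=\log(e/\epsilon)$. Lemma 3.3 provides $f$ satisfying (3). After subtracting a constant from $F$, we have $|f|\le dD\Lambda$ on $[\epsilon,1]^d$.

Let $k\le n\le d-1$. Name any $n+1$ of the variables $v_0,\dots,v_n$, and freeze any remaining variable in $[\epsilon,1]$. For $t\in[\epsilon,1)$ and an antisymmetric polynomial $P$ in $v=(v_1,\dots,v_n)$, define

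$$\mathcal I_n(P,t)=\int_{\mathcal C_t}\partial_0f(t,v)\,P(v)\prod_{i=1}^n(v_i-t)^{1/2}\,dv.$$

For $\Delta=\prod_{i<j}(v_j-v_i)$, which is positive on $\mathcal C_t$, (3) gives

$$\mathcal I_{d-1}(\Delta,\epsilon)\ge c/\epsilon.\tag{6}$$

We will bound this quantity from above. Constants may depend on $d$ and on the fixed polynomials, but not on $t$, $\epsilon$, $D$ or the frozen value.

*Step 1: a differential identity.* For any basis $p_0,\dots,p_n$ of the polynomials of degree at most $n$,

$$\det[\mathsf L_ip_j]_{i,j=0}^n\,\Phi_Q=\Phi_Q\det\Big[p_j'(v_i)-p_j(v_i)\frac{Q'(v_i)}{Q(v_i)}\Big]=0.$$

Indeed, $Q$ is a nonzero combination of the $p_j$, and the same combination of columns vanishes.

Let $x$ be the one-variable polynomial $x(s)=s-t$, write $x_i=v_i-t$, and take $p_j=x^j$. At $v_0=t$, row 0 is $(2\partial_0,1,0,\dots,0)$. Expand along this row and apply Lemma A.2 to both minors. The resulting identity involves only $\Phi_Q$ and $\partial_0\Phi_Q$, so Lemma 3.4 transfers it to $f$:

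$$2\int_{\mathcal C_t}\partial_0f\,\det[Kx,Kx^2,\dots,Kx^n]=\int_{\mathcal C_t}f\,\det[2\phi',Kx^2,\dots,Kx^n].\tag{7}$$

Here the listed functions are columns, evaluated at $v_1,\dots,v_n$.

*Step 2: the test function.* Let $\chi$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Take $\phi=x^{-1/2}h\,\chi(x/\eta)$, with $h$ as in Lemma A.3 and $\eta>0$. For any polynomial $q$,

$$K(xq)=x^{1/2}\Big[(q'h+2qh')\,\chi(x/\eta)+2qh\,\eta^{-1}\chi'(x/\eta)\Big].$$

As $\eta\to0$, this tends to $x^{1/2}(q'h+2qh')$ both pointwise and in $L^1$. The change of basis from $x^j$ to $q_j$ has determinant $\pm1$. Hence the left side of (7) tends to $\pm2\,\mathcal I_n(P_h,t)$.

Uniformly in $\eta$, we have $|\phi|\le Cx^{-1/2}$, $|\phi'|\le Cx^{-3/2}$, and $|Kx^j|\le Cx^{1/2}$ for $j\ge2$. Expand the right side of (7) along its first column.

- The term from a row $i\ge2$ has integrand $O(D\Lambda\,x_i^{-3/2}x_1^{1/2})$. Since $x_1<x_i$, its integral is $O(D\Lambda)$.
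- In the term from row 1, integrate by parts in $v_1$. The boundary term at $v_1=v_2$ is $O(D\Lambda)$, because the minor is $O(x_2^{1/2})$. There is no boundary term when $n=1$.

Dominated convergence now gives

$$\mathcal I_n(P_h,t)=O(D\Lambda)\pm\int_t^1x_1^{-1/2}h(v_1)\,W(v_1)\,dv_1,\tag{8}$$

where

$$W(v_1)=\int_{v_1<v_2<\dots<v_n<1}\partial_1f(t,v)\,\widetilde P(v_2,\dots,v_n)\prod_{i\ge2}x_i^{1/2}\,dv_2\cdots dv_n$$

and

$$\widetilde P=\det\big[(jx^{j-1}h+2x^jh')(v_i)\big]_{2\le i\le n,\ 1\le j<n}.$$

The polynomial $\widetilde P$ is antisymmetric, with degree and coefficients bounded uniformly in $t$. For $n=1$, $W$ is simply $\partial_1f$.

By (3), $|W(v_1)|\le CD/v_1$. Also $\int_t^\infty(s-t)^{-1/2}s^{-1}ds=\pi t^{-1/2}$. By (8) and Lemma A.3, every antisymmetric $P$ therefore satisfies

$$|\mathcal I_n(P,t)|\le C_PD\,(\Lambda+t^{-1/2}).\tag{9}$$

By linearity, $C_P$ is uniform over polynomials of bounded degree and coefficients.

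*Step 3: $k=d-1$.* Since $\Lambda\le C\epsilon^{-1/2}$, equations (6) and (9) give $D\sqrt\epsilon\ge c$. Substituting $\epsilon=2D/\kappa$ gives $D\ge c\kappa^{1/3}$.

*Step 4: $k=d-2$.* Use (8) with $n=d-1$ and $t=\epsilon$. In $W(v_1)$, replace each $(v_i-t)^{1/2}$ by $(v_i-v_1)^{1/2}$. Each factor is at most 1 and changes by at most $\sqrt{v_1}$, so $W$ changes by $O(Dv_1^{-1/2})$.

The new integral is $\mathcal I_{n-1}(\widetilde P,v_1)$, with $v_0=\epsilon$ as the frozen variable. Since $n-1=k$, equation (9) applies to it, and $|W(v_1)|\le CD(\Lambda+v_1^{-1/2})$. Moreover,

$$\int_\epsilon^1(s-\epsilon)^{-1/2}(\Lambda+s^{-1/2})\,ds\le C\Lambda.$$

So (8) and Lemma A.3 give $|\mathcal I_{d-1}(\Delta,\epsilon)|\le CD\Lambda$. With (6), this yields $D\epsilon\Lambda\ge c$, and hence $D\ge c\sqrt{\kappa/\log\kappa}$.

In both cases, let $D$ decrease to $D^*$. ∎

**Proof of Theorem 4.1, upper bounds.** Part 1 follows from Theorem 3.1. For part 3, use the weight-space KL divergence.

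For part 2, let $u\sim\mathcal N(0,I_d)$, and let the columns of $B$ be an orthonormal basis of $u^\perp$. The regularizer

$$R(w,V)=\tfrac12\|w\|^2+\tfrac12\operatorname{tr}V+\mathbb E\operatorname{tr}\big[(B^\top VB)^{-1/2}\big]$$

has order $d-1$. Define

$$M=B(B^\top VB)^{-1}B^\top=V^{-1}-\frac{V^{-1}uu^\top V^{-1}}{u^\top V^{-1}u}.$$

The stationarity equations are $w=A^{-1}\beta$ and $A=\mathbb EM^{3/2}$.

Work in an eigenbasis of $V$, with eigenvalues $v_1\le\dots\le v_d$. For $j\ne i$, the ratio $\xi_{ij}=u_i/u_j$ is standard Cauchy. The formula for $M$ gives $M_{ii}\le1/v_i$ and

$$\frac1{v_i+v_j\xi_{ij}^2}\le M_{ii}\le\sum_{l\ne i}\frac1{v_i+v_l\xi_{il}^2},\qquad|M_{ij}|\le\frac{|\xi_{ij}|}{v_i+v_j\xi_{ij}^2}.\tag{10}$$

The part of (1) that depends on $V$ is at least $\frac12\operatorname{tr}V+\mathbb E(v_1+v_2\xi_{12}^2)^{-1/2}$. This diverges if $V$ is unbounded, and also if $v_1\to0$ with $V$ bounded. So a positive definite minimizer exists.

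At any stationary point, sign symmetry makes $A$ diagonal, with entries $\alpha_i=\mathbb E(M^{3/2})_{ii}\in[1,\kappa]$. Put $m_i=\max(v_i,v_2)$ and $L=1+\log(v_d/v_1)$. We claim that

$$c\,m_i^{-1/2}\le\alpha_iv_i\le CL\,m_i^{-1/2}.\tag{11}$$

For the lower bound, Jensen's inequality gives $(M^{3/2})_{ii}\ge(M_{ii})^{3/2}$. By (10),

$$\alpha_i\ge(2v_i)^{-3/2}\Pr\big(|\xi_{ij}|\le\sqrt{v_i/v_j}\big)\ge\tfrac12(2v_i)^{-3/2}\min\big(1,\sqrt{v_i/v_j}\big).$$

Take $j=2$ if $i=1$, and $j=1$ otherwise.

For the upper bound, Cauchy–Schwarz gives

$$(M^{3/2})_{ii}\le(M_{ii})^{1/2}\|Me_i\|\le v_i^{-1/2}\sum_j|M_{ij}|.$$

Integrating (10) against the Cauchy density gives $\mathbb EM_{11}\le d\,(v_1v_2)^{-1/2}$ and, for $j\ne i$,

$$\mathbb E|M_{ij}|\le\frac{\log(v_j/v_i)}{\pi(v_j-v_i)}\le\frac L{\max(v_i,v_j)},$$

where the middle term is read as a limit if $v_i=v_j$. Together with $M_{ii}\le1/v_i$, this gives $\sum_j\mathbb E|M_{ij}|\le CL(v_im_i)^{-1/2}$ and proves (11).

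For $i\ge2$, (11) and $1\le\alpha_i\le\kappa$ imply $c\kappa^{-2/3}\le v_i\le CL^{2/3}$. Substituting back into (11),

$$cL^{-1/3}\le\alpha_iv_i\le CL\kappa^{1/3}\qquad\text{for all }i.$$

In particular $v_1\ge cL^{-1/3}/\kappa$. Thus $e^{L-1}=v_d/v_1\le CL\kappa$, which forces $L\le C\log\kappa$. So (2) holds with $a=c\log^{-1/3}\kappa$ and $b=C\kappa^{1/3}\log\kappa$. ∎
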